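# Exactly Sampling Order Statistics under Short-Range Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum or median of a dependent sequence or random field is ordinarily simulated by generating all $n$ variables. We give two exact samplers that avoid this. The first applies to arbitrary functions $X_1,\ldots,X_n$ of independent inputs, each sharing inputs with at most $D$ of the functions. It needs thresholds at which the expected number of exceedances roughly doubles, and oracles that bound the conditional probability of one exceedance and sample it. If the unconditional bounds are tight up to a constant factor, it returns the $k$ largest values in $kD^{O(1)}$ expected operations, independently of $n$. Initialization costs $O(n\log n)$ once, and is unnecessary when all variables have the same unconditional bounds.

The second applies to stationary Gaussian fields in any fixed dimension, with exponentially decaying covariance and spectral density bounded below. On a box of $n$ sites, it samples any order statistic, including the median, in expected time polylogarithmic in $n$. Both results are in the real RAM model.

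## 1 Introduction

Order statistics arising in simulation seldom come from independent observations. Successive loads on a system, neighboring pixels of an image and readings from nearby sensors are correlated. For $n$ i.i.d. variables, the $k$th smallest value $X_{(k,n)}$ can be obtained from one beta variate and one quantile evaluation. Under dependence this identity is lost, and the CDF of $X_{(k,n)}$ is in general a high-dimensional integral.

The manuscript *Efficiently Sampling Order Statistics* [1] saves work for independent variables by generating only those that fall near the desired rank. Its closing remarks propose doing the same under dependence, where the relevant variables should come in a few clusters. Two obstacles are identified there: moving from one cluster to the next without generating what lies between, and conditioning a dependent process on its counts. We overcome the first for locally dependent families, and get around both for Gaussian fields with short-range correlations.

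### 1.1 Our Contributions

Our first result samples all exceedances of a threshold at a cost proportional to their expected number (Theorem 4.2). The variables are functions of independent inputs with dependency degree $D$. We assume access to conditional exceedance probabilities at one site and to the corresponding conditional samples. Suitable upper bounds may replace the probabilities, in which case their sum replaces the expected number. The overhead is polynomial in $D$. No geometry, stationarity, finite input alphabet or local lemma condition is needed.

Applied along a doubling sequence of thresholds, this sampler returns the $k$ largest values at a cost linear in $k$ and independent of $n$, after initialization (Theorem 4.3). Conditional information is essential: with only unconditional oracles, exact sampling of the exceedances needs $\Omega(n)$ queries even when $D=3$ (Theorem 4.4).

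Our second result removes the dependence on $k$ for stationary Gaussian fields with exponentially decaying covariance and spectral density bounded below. Every order statistic on a box of $n$ sites can be sampled exactly in polylogarithmic expected time (Theorem 5.2). This covers stationary Gaussian AR(1) chains, and ARMA processes whose polynomials have no roots on the unit circle. The exponents we obtain are large, so these are results on asymptotic complexity.

Section 2 reviews earlier work and Section 3 fixes the model. Sections 4 and 5 present the two samplers, and Section 6 concludes. All proofs are in the appendix.

## 2 Related Work

Devroye 1986 [2] and Hörmann and Derflinger 2002 [3] give fast samplers for order statistics of i.i.d. variables. Morrison and Pinkney 2019 [4] and the manuscript [1] also treat independent variables with different distributions.

For dependent extremes, the Poisson clumping heuristic of Aldous 1989 [5] and the Chen–Stein bounds of Arratia, Goldstein and Gordon 1989 [6] give approximations, which carry an error at each fixed $n$. Exact methods often force one event to hold and then correct for overcounting, as in Karp, Luby and Madras 1989 [7]. Liu, Blanchet, Dieker and Mikosch 2016 [8] use this for Gaussian exceedances, generating the entire field each time. We know of no published exact sampler with sublinear cost in the generality of either of our results.

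Our first sampler is closest in technique to work on the sampling Lovász local lemma. Building on Anand and Jerrum 2022 [9], He, Wang and Yin 2022 [10] sample one variable of a random satisfying assignment at a cost independent of the instance size. Their exact version also uses conditional violation probabilities. More recent samplers insert constraints one at a time [11, 12, 13], and Liu, Wang, Yin, Zhang and Zhou 2026 [11] use recursive removal and insertion of constraints, as we do. These algorithms condition on no event holding, under a local lemma hypothesis. We sample which events hold, without examining most of them. Setting aside events that become too likely, and analyzing the outcome through well-separated witness sets, are ideas of Beck 1991 [14] and Alon 1991 [15]. Our probability bounds are pessimistic estimators in the sense of Raghavan 1988 [16].

The second sampler also combines known tools. Devroye 1988 [17] generates sums of independent variables using local limit theorems. Accepting a proposal through a bounded unbiased estimator is standard, see Łatuszyński et al. 2011 [18]. Our estimator randomizes the inductive form of the cluster expansion, as in Dobrushin 1996 [19].

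## 3 Overview

Let $\omega=(\omega_v)$ be a finite family of independent inputs with values in standard Borel spaces. Each *site* $i\in[n]$ has a nonempty set $V_i$ of inputs and a real variable $X_i=g_i(\omega_{V_i})$. Two sites are adjacent if they share an input. We write $\mathcal N(i)$ for $i$ together with its neighbors and assume $|\mathcal N(i)|\le D$, where $D\ge2$. A ball of radius $r$ then has at most $D^r$ sites.

Fix thresholds $x_0\ge x_1\ge\cdots\ge x_L\ge-\infty$. The *event* $(i,s)$ is $\{X_i>x_s\}$, and $s$ is its *stage*. Let $N_s$ count the sites exceeding $x_s$, with $N_{-1}=0$. For a partial assignment $\xi$ of the inputs, $\mathbb P(\cdot\mid\xi)$ is the product law with the values of $\xi$ substituted.

**Definition 1.** *A local oracle for the event $A=(i,s)$ consists of a function $m_A(\xi)$, depending only on the restriction of $\xi$ to $V_i$, and a sampler, such that for every $\xi$:*

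1. *$m_A(\xi)\ge\mathbb P(A\mid\xi)$, and $m_{(i,s)}(\xi)$ is nondecreasing in $s$.*
2. *$\mathbb E\,m_A(\xi\cup\eta)\le m_A(\xi)$ when $\eta$ is a fresh sample of any fixed set of unassigned inputs.*
3. *If $m_A(\xi)>0$, the sampler returns values $\eta$ for the unassigned inputs of $V_i$ with sub-probability law $1_A(\xi\cup\eta)\,\mathbb P(d\eta)/m_A(\xi)$, and otherwise fails.*

*We put $\lambda_s=\sum_i m_{(i,s)}(\emptyset)$.*

Exact conditional probabilities and exact conditional sampling form a local oracle, with $\lambda_s=\mathbb EN_s$. This choice is available for Gaussian moving averages. For sums of light-tailed inputs, one can instead use Chernoff bounds and exponential tilting.

We use a real RAM with uniform variates, the floor function and elementary functions. Section 5 also uses the normal CDF $\Phi$ and its inverse. In Section 4, an oracle call, a draw of one site's inputs and an evaluation of $g_i$ each count as one operation, and listing $\mathcal N(i)$ costs $O(D)$.

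### 3.1 Solution Overview

We lower the threshold until $k$ exceedances have appeared. The sampler keeps the input values that it has generated, together with a set of events that it has declared false without generating their inputs. Almost all tests below are skipped, as explained in Section 4.2.

**Algorithm 1** Sampling the $k$ largest values

**Require:** $k\le n$, thresholds with $N_L=n$ almost surely, and local oracles.

**Ensure:** The $k$ largest $X_i$ and their sites, with ties broken by index.

1. $\sigma\leftarrow(\emptyset,\emptyset)$.
2. For $s=0,\ldots,L$:
   - For every site $i$, set $(\text{answer}_i,\sigma)\leftarrow\text{Test}((i,s),\sigma)$.
   - If at least $k$ answers are yes, return the $k$ largest values at those sites.

## 4 Exceedance Sampler

Declaring events false changes the law of the inputs, possibly at long distances. We keep this change under control by leaving an event unexamined only while it is unlikely. Set
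$$\alpha=\frac1{200D^6},\qquad p=\alpha^2 .$$

**Definition 2.** *An event $A$ is rare if $m_A(\emptyset)\le p$. It is light under $\xi$ if it is rare and $m_A(\xi)\le\alpha$. A state is a pair $\sigma=(\xi,S)$, where $S$ is a set of light events, at most one per site. Let $\Omega_\sigma$ be the set of $\omega$ that extend $\xi$ and satisfy no event of $S$. Let $\mathbb P_\sigma$ be $\mathbb P(\cdot\mid\xi)$ conditioned on $\Omega_\sigma$.*

We use the local lemma in the following form [20, Lemma 5.1.1 and its proof]. Suppose that each event has probability at most $x(1-x)^D$ and is mutually independent of all but $D$ others. Then with positive probability none holds, and each has probability at most $x$ given that any set of the others fails. Taking $x=2\alpha$ shows that $\mathbb P_\sigma$ is well defined and that
$$\mathbb P_{(\xi,S')}(A)\le2\alpha\qquad\text{for }A\in S,\ S'\subseteq S\setminus\{A\}.\tag{1}$$

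### 4.1 Exceedance Problem Solution

Before assigning the inputs of a site, we withdraw the declarations made at its neighbors. We then test those events again, and undo the assignment if one of them holds.

**Algorithm 2** Testing one event

**Require:** A state $\sigma=(\xi,S)$ and an event $A$ at a site $i$, such that any event of $S$ at $i$ has an earlier stage. In each call, $\Gamma=\{A_1,\ldots,A_r\}$ lists by site the events of $S$ in $\mathcal N(i)$.

**Ensure:** An answer to whether $A$ holds, and a new state.

**Test**$(A,\sigma)$

1. If $A$ is not light, set $\sigma'\leftarrow\text{Reveal}(A,\sigma)$. Return the truth value of $A$ under the new assignment, and $\sigma'$.
2. With probability $2m_A(\xi)$, call Plant$(A,\sigma)$. If it returns $\sigma'$, return $(\text{yes},\sigma')$.
3. Add $A$ to $S$, replacing any event at site $i$. Return no and this state.

**Repair**$(A,\eta,\sigma)$

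1. Starting from $(\xi\cup\eta,S\setminus\Gamma)$, apply Test to $A_1,\ldots,A_r$ in turn, updating the state.
2. Fail at the first yes. If there is none, return the last state.

**Reveal**$(A,\sigma)$

1. Draw the unassigned inputs $\eta$ of $V_i$ from their product law and call Repair$(A,\eta,\sigma)$.
2. Return its output if it succeeds. Otherwise start again from $\sigma$.

**Plant**$(A,\sigma)$

1. For $u=1,\ldots,r$, put $S_u=S\setminus\{A_1,\ldots,A_u\}$ and choose one of three actions:
   - With probability $1-2\alpha$, go on to the next $u$.
   - With probability $2m_{A_u}(\xi)$, call Plant$(A_u,(\xi,S_u))$. If it fails, fail. If it succeeds, discard its output and choose again for the same $u$.
   - With the remaining probability, fail.
2. Continue with probability $\frac12(1-2\alpha)^{-r}$, and otherwise fail.
3. Obtain $\eta$ from the local oracle's sampler for $A$, and return Repair$(A,\eta,\sigma)$. Fail if either fails.

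**Theorem 4.1.** *Given local oracles, Test halts almost surely and returns a state $\sigma'$ with $\Omega_{\sigma'}\subseteq\Omega_\sigma$. Its answer is correct throughout $\Omega_{\sigma'}$, and $\mathbb E\,\mathbb P_{\sigma'}=\mathbb P_\sigma$.*

A site that answers yes has all its inputs assigned. Each stage therefore produces the list of pairs $(i,X_i)$ with $X_i>x_s$, and these lists have exactly the correct joint law.

### 4.2 Initialization Complexity Analysis

Call a site *opened* once a Reveal or Plant at that site has been kept, and *touched* if it lies in $\mathcal N(j)$ for an opened $j$. In each stage, untested touched sites are placed on a stack and tested first. When the stack is empty, the untested site of smallest index comes next.

At an untouched site, Test simply answers no unless the event is not rare or the coin in its line 2 succeeds. That coin has the known probability $\pi_i=2m_{(i,s)}(\emptyset)$. We mark the sites whose events are not rare, and independently mark each other site with probability $\pi_i$. A pointer then jumps from mark to mark. Touched sites ignore their marks and use fresh coins.

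The event of $S$ at an untouched site is determined by the stage and the pointer. Only changes from this pattern are stored, in a lazily initialized table with an undo stack.

If $m_{(i,s)}(\emptyset)$ does not depend on $i$, the gaps between marks are geometric and no initialization is needed. Otherwise, lay intervals of lengths $-\log(1-\pi_i)$ end to end and mark those hit by a unit Poisson process. A guide table [2, Chapter III] locates each point in constant expected time. This table and the list of non-rare events take $O(n)$ operations per threshold to build.

### 4.3 Sampling Complexity Analysis

**Theorem 4.2.** *Given local oracles and the initialization above, all exceedances of $x_0$ and their values are sampled exactly in $O(D^{17}(1+\lambda_0))$ expected operations. More generally, the cost $C_s$ of stage $s$ satisfies*
$$\mathbb E\big[C_s\,1\{N_{s-1}<k\}\big]=O\Big(D^{17}(1+\lambda_s)\sum_{u\ge1}u4^{-u}\,\mathbb P(N_{s-1}<k+D^2u)\Big).\tag{2}$$

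Taking the $X_i$ to be indicators, this samples the set of events that hold in any system with local oracles and dependency degree $D$.

**Theorem 4.3.** *Let $L=\lceil\log_2n\rceil$. Suppose that local oracles are given, and that $\mathbb EN_s\ge\min(2^s,n)$ and $\lambda_s\le K2^s$ for $0\le s\le L$. Then Algorithm 1 samples the $k$ largest values and their sites exactly, in $O(KD^{20}k)$ expected operations. Initialization takes $O(n\log n)$ operations, and none if $m_{(i,s)}(\emptyset)$ does not depend on $i$.*

For fixed $D$ and $K$, the sampling cost is proportional to the size of the output.

### 4.4 Cost of Dropping the Conditional Bounds

Say that a sampler has *unconditional access* if it can draw inputs from their otherwise unknown laws and evaluate the $g_i$ anywhere, but can use the local oracles only at $\xi=\emptyset$.

**Theorem 4.4.** *Suppose that a sampler with unconditional access returns the exceedances of $x_0$ and their values exactly on every instance with $D=3$ and $\lambda_0=1$. Then on one such instance it makes at least $n/3$ queries in expectation.*

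## 5 Central Ranks

For the median, listing the exceedances takes linear time. We instead propose a site and a value $x$, and accept with probability proportional to the conditional probability that exactly the right number of other sites exceed $x$. This probability is never computed. We construct an unbiased estimator of it that always lies within a constant factor of its normal approximation.

**Theorem 5.1.** *Fix $d$ and $\epsilon>0$. On a box of $n$ sites in $\mathbb Z^d$, let*
$$X_i=\sum_{|\ell|_\infty\le R}a_\ell\,\omega_{i+\ell},$$
*where the inputs are standard normal, $\sum a_\ell^2=1$, and the Fourier series $\hat a$ satisfies $|\hat a|^2\ge2\epsilon$. Suppose that $D=(8R+1)^d\ge\log n$ and $D^{60}\le k\le(n+1)/2$. Then the $k$th largest value can be sampled exactly in expected time $O(D^6)$.*

### 5.1 Balancing with the Exceedance Sampler

Theorem 4.3 handles the ranks below $D^{60}$. A field with exponentially decaying covariance is an exact mixture of a moving average of polylogarithmic range and a remainder of very small weight. Together these facts cover every rank.

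**Theorem 5.2.** *Fix $d$ and $c_0,C_0>0$. Let $X$ be a centered stationary Gaussian field on $\mathbb Z^d$ whose covariance $\gamma$ can be evaluated in unit time. Suppose that $|\gamma(\ell)|\le C_0e^{-c_0|\ell|}$ and that the Fourier series $\hat\gamma$ is at least $c_0$ everywhere. For every box of $n\ge2$ sites and every $k\in[n]$, the order statistic $X_{(k,n)}$ can be sampled exactly in expected time $O(\log^Cn)$, including initialization. The exponent $C$ depends only on $d$.*

Order statistics commute with nondecreasing maps. When $\gamma(0)=1$, one evaluation of $F^{-1}$ therefore extends the theorem to $F^{-1}(\Phi(X_i))$ for any marginal $F$. This is the construction behind the ARTA input models of Cario and Nelson 1996 [21].

## 6 Conclusion

Under short-range dependence, an order statistic can be sampled exactly while almost all of the variables remain ungenerated. With local oracles and suitable thresholds, the $k$ largest values cost $kD^{O(1)}$ operations after initialization. For the Gaussian fields of Theorem 5.2, any single rank costs polylogarithmic time.

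## 7 Appendix

We use one counting fact twice. In a graph of maximum degree at most $\Delta$, keep a vertex $j$, and keep every other vertex independently with probability $1/(2\Delta)$. Since $(1-\frac1{2\Delta})^\Delta\ge\frac12$, every connected set $G\ni j$ satisfies
$$\mathbb P(\text{the component of }j\text{ is }G)\ge(2\Delta)^{1-|G|}\,2^{-|G|}.\tag{3}$$
In particular, at most $2(4\Delta)^{u-1}$ connected sets of size $u$ contain $j$.

### 7.1 Exceedance Problem

**Proof of Theorem 4.1.** We use induction on $|S|$. Along with the theorem, we prove that the returned set of events lies in $S\cup\{A\}$, and that for light $A$ with $m_A(\xi)>0$,
$$\mathbb E\big[\mathbb P_{\sigma'}(\cdot);\ \text{Plant}(A,\sigma)\text{ succeeds}\big]=\frac{\mathbb P_\sigma(\cdot\cap A)}{2m_A(\xi)}.\tag{4}$$
Every nested call of Test or Plant receives a proper subset of $S$. When $S$ is empty there are no nested calls.

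Let $\overline\Gamma$ be the event that no member of $\Gamma$ holds, and put $b=\mathbb P_{(\xi,S\setminus\Gamma)}(\overline\Gamma)$. By (1),
$$b\ge(1-2\alpha)^D\ge\tfrac12 .$$
No event of $S\setminus\Gamma$ involves $V_i$. Hence $(\xi\cup\eta,S\setminus\Gamma)$ is a state, and the unassigned inputs of $V_i$ have their product law under $\mathbb P_{(\xi,S\setminus\Gamma)}$.

By induction, a successful Repair returns a state with $\Omega_{\sigma'}\subseteq\Omega_\sigma$, and
$$\mathbb E\big[\mathbb P_{\sigma'}(\cdot);\ \text{Repair succeeds}\big]=\mathbb P_{(\xi\cup\eta,S\setminus\Gamma)}(\cdot\cap\overline\Gamma).$$
Averaging over $\eta$ from the product law gives $b\,\mathbb P_\sigma$. So each trial of Reveal succeeds with probability $b$, and line 1 of Test is correct. Averaging over the oracle's $\eta$ gives $b\,\mathbb P_\sigma(\cdot\cap A)/m_A(\xi)$.

Let $r_u=\mathbb P_{(\xi,S_u)}(A_u)$. By (4) for $S_u$, the choice for $A_u$ in Plant is repeated with probability $r_u$. It is therefore eventually passed with probability $(1-2\alpha)/(1-r_u)$. The chain rule gives $\prod_u(1-r_u)=b$, so Plant reaches line 3 with probability $1/(2b)$. This proves (4).

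Line 2 of Test thus contributes exactly $\mathbb P_\sigma(\cdot\cap A)$. Line 3 is reached with probability $\mathbb P_\sigma(A^c)$ and returns the law $\mathbb P_\sigma(\cdot\mid A^c)$, since any replaced event is contained in $A$. Every loop repeats with probability at most $1/2$, so all calls halt almost surely. □

For the running time, call each trial of Reveal and each call of Plant an *attempt*. An attempt costs $O(D)$ operations apart from its nested attempts, if we charge each repeated choice in Plant to the nested call that caused it.

Let $\mathcal T_i$ be the family of site sets $T\ni i$ that have pairwise distances at least 4 and are connected by steps of length 4. By (3), at most $2(4D^4)^{u-1}$ of them have size $u$. The first lemma bounds the work done from a given state. The second controls the states that actually arise.

**Lemma 1.** *For a state $(\xi,S)$, let $z_t=m_B(\xi)/\alpha$ if $S$ has an event $B$ at site $t$, and $z_t=0$ otherwise. The expected number of attempts in a call of Reveal or Plant at site $i$, including nested attempts, is at most*
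$$\sum_{T\in\mathcal T_i}2D^3|T|\,e^{30\alpha D^4|T|}\prod_{t\in T\setminus\{i\}}(z_t+8\alpha D^2).$$

*Proof.* We compare the call with a process that never backtracks, which we call the *spine*. The spine runs the same procedures with these changes:

- Reveal makes one trial, and line 2 of Plant is omitted.
- In line 2 of Test, and for each $A_u$ in line 1 of Plant, it tosses a coin with heads probability $4\alpha$. On heads it calls Plant on that event. On tails it answers no in Test, or goes on to the next $u$ in Plant.
- It stops when a procedure fails, when a Plant returns, or when the original call returns.

At any moment of the real call, erase from its past all failed Reveal trials and all finished Plant calls. What remains is a path of the spine. Indeed, a successful nested Plant is either discarded or makes the enclosing attempt fail.

Each time the real call reaches a given path, it extends that path using fresh randomness. The expected numbers of extensions are as follows.

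- At a Reveal there are $1/b\le(1-2\alpha)^{-D}$ trials. By Wald's identity, the mean measure of their draws is $1/b$ times the product law.
- At a coin there are at most $2\alpha/(1-2\alpha)\le4\alpha$ calls of Plant, and at most one continuation corresponding to tails.
- The oracle's sampler is called at most once, with the same law as in the spine.

Each attempt gives rise to at most $2D$ coins. Multiplying along a path, the mean measure of real paths ending in their $\ell$th attempt is at most the corresponding law of the spine times
$$(1-2\alpha)^{-D\ell}(1-4\alpha)^{-2D\ell}\le e^{15\alpha D\ell}.$$
If the spine makes $\mathcal L$ attempts, the expected number of real attempts is therefore at most $\mathbb E[\mathcal Le^{15\alpha D\mathcal L}]$.

Along the spine, an event of the original $S$ is either in the current set, or waiting in exactly one Repair, or gone permanently. It is gone once an attempt is made at it. So no site other than $i$ has two attempts, and $i$ has at most two.

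The sites with attempts form a connected set $Q\ni i$. Start with $T=\{i\}$ and keep adding a site of $Q$ at distance exactly 4 from $T$. When this is no longer possible, connectivity puts all of $Q$ within distance 3 of $T$. Thus $T\in\mathcal T_i$ and $\mathcal L\le D^3|T|+1\le2D^3|T|$. It remains to show, for each fixed $T\in\mathcal T_i$, that
$$\mathbb P(T\subseteq Q)\le\prod_{t\in T\setminus\{i\}}(z_t+8\alpha D^2).\tag{5}$$

We may assume that each $t\in T\setminus\{i\}$ has an event $B_t\in S$. An event receives at most two coins per attempt in its neighborhood, so the events in $\mathcal N(t)$ receive at most $2D^2$ coins in all. Let $c_t$ be $2D^2$ minus the number of these coins tossed so far. With $\xi$ now the current assignment, put
$$Y_t=m_{B_t}(\xi)/\alpha+4\alpha c_t .$$
Set $Y_t$ permanently to 1 as soon as one of these coins shows heads or $m_{B_t}(\xi)>\alpha$.

At such a coin, the mean of an unfrozen $Y_t$ becomes $4\alpha+(1-4\alpha)(Y_t-4\alpha)\le Y_t$. A Reveal does not increase its mean, by property 2 of the oracle. A Plant can change $m_{B_t}$ only after $Y_t$ is frozen. The sets $\mathcal N(t)$ are disjoint, so each step changes at most one $Y_t$. Hence $\prod_tY_t$ is a nonnegative supermartingale. It ends at 1 if $T\subseteq Q$, which proves (5). □

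For the second lemma, run all stages regardless of the stopping rule, and draw $\omega$ from the law of the final state. By Theorem 4.1, $\omega$ has the product law, and every answer that was kept is true of $\omega$. The steps that were kept therefore agree with the following deterministic *ideal procedure* on $\omega$. A test of a light event that does not hold adds it to $S$, as in line 3. Any other test assigns the site's inputs from $\omega$, removes $\Gamma$ from $S$, and tests the members of $\Gamma$ in order.

Fix $i$ and $s$. Let $\tau$ be either the start of Algorithm 1's test of $(i,s)$ or the end of stage $s$. For each site $t$, let $\hat A_t$ be its rare event of largest stage at most $s$. If there is none, let $\hat A_t$ be empty, with $m_{\hat A_t}=0$. Let $H_t$ be the union of the $\hat A_j$ over $j\in\mathcal N(t)$.

Set $y_t=1$ if $H_t$ holds, or if $m_{\hat A_t}$ has exceeded $\alpha$ in the ideal procedure by time $\tau$. Otherwise set $y_t=m_{\hat A_t}(\xi_\tau)/\alpha$. If $(i,s)$ is not rare, set $y_i=1$ regardless. Finally, put
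$$\varepsilon_i=\frac2p\sum_{j\in\mathcal N(i)}m_{(j,s)}(\emptyset),\qquad\text{so that}\qquad\sum_i\varepsilon_i\le\frac{2D\lambda_s}p .$$

**Lemma 2.** *If $T\ni i$ has pairwise distances at least 4, then*
$$\mathbb E\Big[1\{N_{s-1}<k\}\prod_{t\in T}y_t\Big]\le\varepsilon_i\,(2\alpha)^{|T|-1}\,\mathbb P(N_{s-1}<k+D^2|T|).$$

*Proof.* Let $N^{\rm far}$ count the sites contributing to $N_{s-1}$ that are at distance at least 3 from $T$. Then
$$\{N_{s-1}<k\}\subseteq\{N^{\rm far}<k\}\subseteq\{N_{s-1}<k+D^2|T|\}.$$
The variable $N^{\rm far}$ and the events $H_t$, $t\in T$, depend on disjoint sets of inputs, so they are independent.

Split the expectation according to the set $T_0$ of $t\in T$ for which $H_t$ fails. Condition on all inputs outside $W=\bigcup_{t\in T_0}V_t$. This determines $N^{\rm far}$ and the $H_t$ with $t\in T\setminus T_0$.

Modify the ideal procedure so that it answers no to every test of a light event in $\bigcup_{t\in T_0}\mathcal N(t)$. When $H_t$ fails for all $t\in T_0$, this changes nothing through stage $s$. All other light tests are decided by the inputs on which we have conditioned. The modified procedure therefore learns about an input of $W$ only by assigning it.

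For $t\in T_0$, consider $m_{\hat A_t}(\xi)/\alpha$ along the modified procedure, frozen at 1 once it exceeds 1. Each assignment affects at most one of these processes. By property 2, their product is a supermartingale. The number of steps is bounded, so we may stop it at $\tau$.

Now remove the conditioning and sum over $T_0$. The result is at most $\mathbb P(N^{\rm far}<k)$ times one factor for each $t\in T$, namely
$$m_{\hat A_t}(\emptyset)/\alpha+\mathbb P(H_t)\le p/\alpha+Dp\le2\alpha .$$
If $(i,s)$ is rare, the left side for $t=i$ is also at most $\varepsilon_i$. If it is not rare, we use the constant process 1 for site $i$, and its factor is at most $2\le\varepsilon_i$. □

**Proof of Theorem 4.2.** Exactness follows from Theorem 4.1. Consider the start of the test of $(i,s)$, when $N_{s-1}$ is already known. The test calls Reveal with probability 1 if the event is not light, and otherwise calls Plant with probability $2m_{(i,s)}(\xi)$. In both cases this probability is at most $y_i$. Monotonicity in the stage gives $z_t\le y_t$.

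Apply Lemma 1, expand $\prod_t(y_t+8\alpha D^2)$, and apply Lemma 2 to each term. The expected number of attempts in this test, on the event $N_{s-1}<k$, is at most
$$\varepsilon_i\sum_{u\ge1}2(4D^4)^{u-1}\cdot2D^3u\,e^{30\alpha D^4u}\,(2\alpha+8\alpha D^2)^{u-1}\,\mathbb P(N_{s-1}<k+D^2u).$$
Our choice of $\alpha$ gives
$$4D^4e^{30\alpha D^4}(2\alpha+8\alpha D^2)\le\tfrac14 .$$
Each attempt costs $O(D)$, and $\sum_i\varepsilon_i=O(D^{13}\lambda_s)$. The total cost of attempts therefore satisfies (2).

It remains to count the bookkeeping. The marks are independent of earlier stages, and their expected number is at most $2\lambda_s/p$. Handling touched sites costs $O(D)$ for each site opened by the end of stage $s$. An opened site $i$ has $y_i=1$ when $\tau$ is the end of that stage. Lemma 2 with $T=\{i\}$ shows that this cost also satisfies (2). The first assertion is the case $s=0$. □

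**Proof of Theorem 4.3.** Stage $s$ is run exactly when $N_{s-1}<k$, and $N_L=n$ almost surely. The final selection takes time linear in the number of opened sites.

Properly color the sites with $D$ colors. Variables of one color are independent. For $1\le s\le L$, some color contributes at least $2^{s-1}/D$ to $\mathbb EN_{s-1}$. The Chernoff bound gives
$$\mathbb P(N_{s-1}<k')\le\exp\big(-2^{s-1}/(8D)\big)\qquad\text{when }2^{s-1}\ge2Dk'.$$
Hence $\sum_s2^s\,\mathbb P(N_{s-1}<k')=O(Dk')$ for all $k'\ge1$. Summing (2) over $s$ gives $O(KD^{18}(k+D^2))$, which is $O(KD^{20}k)$. □

**Proof of Theorem 4.4.** Place the sites on a cycle, with $V_i=\{i,i+1\}$, $x_0=0$ and $m_{(i,0)}(\emptyset)=1/n$. Let the inputs have full support on the positive integers, with $\mathbb P(\omega_i=1)=1/(2n)$. Let $g_i(a,b)=1\{a=1\}$. The maximum equals 1 with probability at least $1/3$.

There are countably many finite transcripts of queries, replies and output. Suppose that one of positive probability reports maximum 1 and never queries $g_\ell$ or the oracle at some site $\ell$. Let $Q$ consist of 1 and the finitely many input values appearing in it.

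Build a second instance whose inputs have full support and give $Q$ total mass $1/(2n)$. Put
$$g_i'(a,b)=\begin{cases}0&\text{if }a\notin Q,\\ 2&\text{if }a\in Q\text{, and }b\notin Q\text{ or }i=\ell,\\ 1\{a=1\}&\text{otherwise.}\end{cases}$$
The bound $1/n$ remains valid. Every reply in the transcript, including a failure of the oracle's sampler, still has positive probability. So the sampler can report maximum 1 on the second instance.

That outcome is impossible. A value 1 at site $i$ requires $\omega_i\in Q$. Following the cycle from $i$, we either leave $Q$ or reach $\ell$, and both produce a value 2. Hence on the first instance, every transcript of positive probability that reports maximum 1 queries all $n$ sites. □

### 7.2 Central Ranks

An *estimator of size $b$* for a complex number $q$ is a random variable with mean $q$ and modulus at most $b$. Independent estimators can be multiplied. An estimator of size $b$ for $q$ gives one of size $\sum_m|c_m|b^m$ for $\sum_mc_mq^m$: choose $m$ with probability proportional to $|c_m|b^m$, multiply $m$ independent copies, and reweight.

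We write $\phi$ for the normal density, $\bar\Phi=1-\Phi$, and $\mathrm i=\sqrt{-1}$.

**Proof of Theorem 5.1.** If $n$ is below a constant depending on $\epsilon$, generate the whole field. We may thus assume that $n$, and hence $D$, is large. Positive constants $c$ depend only on $\epsilon$.

The covariance matrix is at least $2\epsilon I$. There are therefore no ties, and distinct sites have correlation at most $1-2\epsilon$ in absolute value. Let $U$ be $\bar\Phi$ of the $k$th largest value, and put
$$J=\{u:|nu-k|\le D^2\sqrt k\}.$$

*Step 1: the event $U\notin J$.* Split the box by residues modulo $2R+1$ into at most $D$ classes of independent sites. Suppose that $U\notin J$. Then, at the threshold corresponding to one endpoint of $J$, the exceedance count of some class deviates from its mean by at least $D\sqrt k$. This describes at most $2D$ binomial tail events. By Bernstein's inequality, their probabilities sum to at most $4De^{-D^2/6}\le n^{-4}$.

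With probability $n^{-4}$, do the following. Compute these probabilities, and select each event with $n^4$ times its probability, possibly selecting none. Generate the field given the selected event, by drawing the count, then the class, and then the other sites by Gaussian conditioning. Accept with probability $1\{U\notin J\}$ divided by the number of these events that hold.

This outputs exactly the law of $U$ restricted to the complement of $J$, at expected cost $n^{-4}\cdot O(n^3)$. If there is no output, we must sample $U$ given $U\in J$.

*Step 2: the density and its moments.* For a site $o$ and $u\in J$, put $x=\bar\Phi^{-1}(u)$. Then $k/2\le nu\le2k$, $x\ge-1$ and $x^2\le2D$. Let $I_j=1\{X_j>x\}$ and $N=\sum_{j\ne o}I_j$. The density of $U$ is $\sum_oh_o(u)$, where
$$h_o(u)=\mathbb P(N=k-1\mid X_o=x).$$

Until the end of Step 5, we condition on $X_o=x$ and call sites adjacent when their $\ell_\infty$ distance is at most $4R$. Neighborhoods have at most $D$ sites. The conditional covariance vanishes between nonadjacent sites, so sets of sites with no adjacency between them are independent. All but at most $D$ of the probabilities $p_j=\mathbb EI_j$ equal $u$. We can thus compute $\mu=\mathbb EN$, and we have $|\mu-nu|\le D$ and $\operatorname{Var}N\le D\mu\le3Dk$.

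For a lower bound on the variance, write the unconditioned field as $X=Y+\sqrt\epsilon Z$. Here $Z$ is i.i.d. standard normal and independent of the Gaussian field $Y$. Choose greedily a set $\mathcal C$ of at least $n/D-1$ sites, nonadjacent to each other and to $o$. Given $X_o=x$, the $Y_j$ with $j\in\mathcal C$ are independent centered normals of variance $\rho=1-\epsilon$.

Let $E_j=\{\rho x\le Y_j\le\rho x+1\}$ for $j\in\mathcal C$, and let $\pi_0=\mathbb P(E_j)$. Given $Y$, the $I_j$ are independent. On $E_j$, the conditional variance of $I_j$ is at least
$$v_0=\bar\Phi(\sqrt\epsilon x)\,\Phi(\sqrt\epsilon x-1/\sqrt\epsilon).$$
The standard normal mass of $[a,a+1]$ is at least $c\,\phi(a)/(1+|a|)$. Applying this at $a=\sqrt\rho x$ and $a=\sqrt\epsilon x$ gives
$$\pi_0v_0\ge\frac{c\,e^{-x^2/2}}{(1+|x|)^2}\ge\frac{cu}D .$$
Consequently
$$\operatorname{Var}N\ge|\mathcal C|\pi_0v_0\ge2k/D^3.\tag{6}$$

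We also need to approximate the variance. For standard normals with correlation $r$, the covariance of the exceedance indicators has the Hermite expansion
$$\sum_{m\ge1}r^m\,\frac{\phi(x)^2\,\mathrm{He}_{m-1}(x)^2}{m!},$$
whose coefficients sum to $u(1-u)$. For distinct sites, $O(\log n)$ terms give error at most $n^{-2}$. Grouping pairs by displacement, we obtain the variance of the unconditioned count to within 1 in time $O(D^2)$. Call the result $\sigma^2$.

Conditioning on $X_o$ and omitting $o$ change at most $2D^2$ covariance terms, each by at most $1/2$. With $t=(k-1-\mu)/\sigma$, it follows that
$$|\sigma^2-\operatorname{Var}N|\le2D^2,\qquad k/D^3\le\sigma^2\le4Dk,\qquad|t|\le D^4.\tag{7}$$

*Step 3: high frequencies.* Put $B=D^7$, and let $B/\sigma\le|\theta|\le\pi$. A Bernoulli variable of variance $v$ has characteristic function of modulus at most $\exp(-2v\theta^2/\pi^2)$. If $M$ counts the events $E_j$ that hold, then
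$$\big|\mathbb E[e^{\mathrm i\theta N}\mid Y]\big|\le\kappa^M,\qquad\kappa=\exp\big(-2v_0B^2/(\pi^2\sigma^2)\big).$$

Sample $Y$ from its law tilted by $\kappa^M$. To do so, draw the indicators of the $E_j$ independently with their tilted probabilities, then the $Y_j$ for $j\in\mathcal C$, and then the rest of $Y$. The quantity
$$(\mathbb E\kappa^M)\,\kappa^{-M}\,\mathbb E[e^{\mathrm i\theta N}\mid Y]$$
is an estimator for $\mathbb Ee^{\mathrm i\theta N}$, computable in time $O(n^3)$. Since $1-\kappa\ge v_0B^2/(\pi^2\sigma^2)$, equations (6) and (7) bound its size by
$$\mathbb E\kappa^M\le\exp\big(-|\mathcal C|\pi_0(1-\kappa)\big)\le e^{-D^{10}/20}.\tag{8}$$

*Step 4: low frequencies.* Let $|z|\le1/(20D)$ and $\beta=1/(8D)$. For a set $S$ of sites other than $o$, and $j\in S$, define
$$\mathcal Z(S)=\mathbb E\prod_{l\in S}(1+zI_l),\qquad q(S,j)=\frac{\mathcal Z(S)}{\mathcal Z(S\setminus\{j\})}-1 .$$
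We show by induction on $|S|$ that $\mathcal Z(S)\ne0$ and that $q(S,j)$ has an estimator of size $\beta p_j$.

Expand the product, and group the subsets containing $j$ by the connected component $G$ of $j$. This gives
$$q(S,j)=\sum_Gz^{|G|}\;\mathbb P(I_l=1\text{ for all }l\in G)\;\frac{\mathcal Z(S\setminus\mathcal N(G))}{\mathcal Z(S\setminus\{j\})},$$
where $\mathcal N(G)$ is $G$ together with its neighbors. Removing sites one at a time writes the last ratio as a product of at most $D|G|$ factors $1/(1+q(S',j'))$, each with $|S'|<|S|$. The geometric series gives each factor an estimator of size $1/(1-\beta)$. Their product has size at most $(8/7)^{|G|}$ and uses at most $|G|/7$ recursive calls on average.

The probability in the sum has an estimator of size $p_j$: sample $X_G$ given $I_j=1$, and return $p_j\prod_{l\in G}I_l$. Choose $G$ by the experiment in (3), run inside $S$ with $\Delta=D$, and divide by the probability of the chosen set. The resulting estimator has size at most
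$$\max_G\ \frac{p_j}{2D}\Big(\frac{32D|z|}7\Big)^{|G|}\le\beta p_j .$$
In particular $|q(S,j)|<1$, so $\mathcal Z(S)\ne0$. This completes the induction.

The size of $G$ is dominated by the total size of a branching process with binomial offspring of mean $1/2$. It has mean at most 2 and bounded third moment. A call thus does $O(D)$ expected work of its own and makes at most $2/7$ recursive calls on average. Its total expected time is $O(D)$.

Now put $z=e^\zeta-1$, order the sites, and let $S_j$ be the initial segment ending at $j$. The function
$$\psi(\zeta)=\sum_j\log(1+q(S_j,j))$$
is an analytic logarithm of $\mathbb Ee^{\zeta N}$ on a neighborhood of the disc $|\zeta|\le r_0=1/(40D)$, with $\psi(0)=0$. Its $j$th term has an estimator of size $p_j$. Choosing $j$ with probability $p_j/\mu$ gives an estimator of size $\mu$ for $\psi(\zeta)$.

Let $\eta$ be uniform on the circle $|\eta|=r_0$. For $|\zeta|\le r_0/2$, Cauchy's formula gives
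$$\psi(\zeta)-\mu\zeta-\tfrac12\zeta^2\operatorname{Var}N=\mathbb E_\eta\Big[\psi(\eta)\frac{(\zeta/\eta)^3}{1-\zeta/\eta}\Big].$$
Define $\Delta(w)=\psi(w/\sigma)-\mu w/\sigma-w^2/2$. By (7) and $k\ge D^{60}$, for $|w|\le2B$ it has an estimator of size at most
$$\frac{D^2|w|^2}{\sigma^2}+2\mu\Big(\frac{|w|}{\sigma r_0}\Big)^3=O\Big(\frac{D^{19}}k+\frac{D^{28.5}}{\sqrt k}\Big)\le0.1 .$$
Hence $e^{\Delta(w)}-1$ has an estimator of size $0.11$, with expected time $O(D)$.

*Step 5: a positive estimator.* Fourier inversion gives
$$\frac{\sigma h_o(u)}{\phi(t)}=\frac1{\mathrm i\sqrt{2\pi}}\int_{-\mathrm iB}^{\mathrm iB}e^{(w-t)^2/2+\Delta(w)}\,dw+\frac{\sigma}{2\pi\phi(t)}\int_{B/\sigma\le|\theta|\le\pi}\mathbb Ee^{\mathrm i\theta(N-k+1)}\,d\theta .$$
Move the first contour to the path $-\mathrm iB\to t-\mathrm iB\to t+\mathrm iB\to\mathrm iB$. Its vertical side contributes
$$\int_{-B}^B\phi(\tau)\,d\tau+\int_{-B}^B\phi(\tau)\big(e^{\Delta(t+\mathrm i\tau)}-1\big)\,d\tau .$$
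The first term is known and is within $0.01$ of 1. Drawing a standard normal $\tau$ gives the second term an estimator of size $0.11$. Drawing uniform points on the horizontal sides gives their contribution an estimator of size at most $2|t|e^{(t^2-B^2)/2}\le0.01$.

For the high-frequency term, draw $\theta$ uniformly and use Step 3. By (7) and (8), the resulting size is at most $\sigma e^{-D^{10}/20}/\phi(t)\le n^{-5}$. Evaluate this estimator with probability $n^{-4}$ and multiply it by $n^4$, using zero otherwise. It then has size $1/n$ and constant expected cost.

Adding the pieces and taking the real part gives a variable $W$ with
$$0.8\le W\le1.2,\qquad\mathbb EW=\sigma h_o(u)/\phi(t).$$

*Step 6: rejection sampling.* Put $\sigma_-=\sqrt{k/D^3}$. Draw $o$ uniformly from the box and $u$ uniformly from $J$. Accept with probability $\sigma_-\phi(t)W/\sigma$, which lies in $[0,1]$ and has mean $\sigma_-h_o(u)$. An accepted $u$ therefore has the law of $U$ given $U\in J$, and we return $\bar\Phi^{-1}(u)$.

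A trial succeeds with probability
$$\frac{\sigma_-}{2D^2\sqrt k}\,\mathbb P(U\in J)\ge\frac1{4D^{3.5}}$$
and takes expected time $O(D^2)$. The total expected time is $O(D^6)$. □

**Proof of Theorem 5.2.** Put $\delta=n^{-5}$. Truncate $\gamma$ at distance $O(\log n)$ to obtain $\gamma_1$ with $|\hat\gamma_1-\hat\gamma|\le c_0\delta/8$. The values of $\hat\gamma_1$ lie in a fixed interval $[c_0/2,M_0]$. On that interval, the binomial series for $\sqrt y$ about $M_0$ converges geometrically. Truncating it gives a polynomial $P$ of degree $O(\log n)$ with $|P(y)^2-y|\le c_0\delta/8$.

Define a kernel $a$ by $\hat a=\sqrt{1-\delta/2}\,P(\hat\gamma_1)$. It has range $O(\log^2n)$, is computed by convolutions in polylogarithmic time, and satisfies
$$(1-\delta)\hat\gamma\le|\hat a|^2\le\hat\gamma .$$
Let $\tilde X$ be the moving average with this kernel. The covariance matrices of the two fields on the box satisfy $(1-\delta)\Sigma\preceq\tilde\Sigma\preceq\Sigma$.

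Write $Q(y)=y^\top\Sigma^{-1}y$ and $\tilde Q(y)=y^\top\tilde\Sigma^{-1}y$, so that $Q\le\tilde Q\le(1+2\delta)Q$. Split the density $f$ of $X$ as
$$f=f\,e^{-(\tilde Q-Q)/2}+f\,\big(1-e^{-(\tilde Q-Q)/2}\big).$$
The first part is a constant multiple of the density of $\tilde X$. The second is at most $\delta Qf$.

The function $Qf/n$ is a probability density. To sample it, apply a Cholesky factor of $\Sigma$ to a vector with uniform direction and squared length $\chi^2_{n+2}$. With probability $n\delta$, draw from this density and accept with probability
$$\frac{1-e^{-(\tilde Q-Q)/2}}{\delta Q}.$$
On acceptance, return the order statistic of the drawn vector. This reproduces the second part of $f$ exactly, at expected cost $n\delta\cdot O(n^3)$. In every other case, it suffices to sample the order statistic of $\tilde X$.

Rescale $\tilde X$ to unit variance. Its spectral density is then at least $c_0/(2C_0)$. Pad the kernel with zeros so that $\log n\le D=O(\log^{2d}n)$. By the symmetry $\tilde X\mapsto-\tilde X$, we may assume that we want the $k$th largest value with $k\le(n+1)/2$.

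If $k\ge D^{60}$, apply Theorem 5.1. Otherwise apply Theorem 4.3 with $x_s=\bar\Phi^{-1}(\min(1,2^s/n))$, exact conditional probabilities, and $K=1$. Each conditional probability is a normal tail. The oracle's sampler draws the unassigned part of the weighted sum from a truncated normal, and then draws the inputs given that sum. If no unassigned input has a nonzero coefficient, the event is already decided and the inputs are drawn freely.

Each operation takes time $O(D)$, and stationarity makes initialization unnecessary. In both cases the expected time is $D^{O(1)}$. □

### 7.3 Closing Remarks

We have not optimized the powers of $D$, and reducing them is the main step needed for practical use. For central ranks, the Gaussian structure supplied the variance, the local conditional samples and the high-frequency bound. It would be useful to find natural conditions that supply these for other fields. Our results also do not cover general Markov chains with bounded differences, as raised in [1], or fields whose correlations decay only polynomially.
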